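# Log-concavity and an exact computational dichotomy for Bayesian linked matrix factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linked matrix factorization writes a grid of data matrices as a sum of low-rank modules. The BIDIFAC+ estimate of these modules solves a convex problem, and it is also the mode of a posterior with Gaussian priors on the factors. We determine when the rest of that posterior can be computed. We first prove that the product of independent $m\times R$ and $R\times n$ standard Gaussian matrices has a log-concave law if and only if $R\ge m+n$. When every module satisfies this inequality and the variances are known, the two-block Gibbs sampler converges from any start, for any linkage and missingness pattern, in time polynomial in the dimensions and the norm of the data. The inequality cannot be weakened by a single factor. For every fixed module size with $m\ge3$, $n\ge4$ and every $1\le R\le m+n-1$, posterior sampling is NP-hard when the list of modules is part of the input. So is approximating the posterior mean to a small constant root mean squared error. Both hardness results hold for complete, bounded data and the default penalties.

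## 1. Introduction

Molecular studies increasingly measure several platforms on several cohorts. The resulting matrices form a grid, with features shared in one direction and samples shared in the other. Lock, Park and Hoadley (2022) introduced BIDIFAC+ to split such a grid into low-rank *modules*, each present on a subset of the platforms and a subset of the cohorts.

Imputation and downstream modeling require the uncertainty in this decomposition as well. Lock et al. observed that their estimate is a posterior mode, and named the full posterior as a target for future work. To define it, one must give each $m\times n$ module a number of latent factors $R$, which we call its *width*. Every width $R\ge\min(m,n)$ yields the same mode, so the choice may appear harmless.

In this article we show that the width decides whether the posterior is computable in the worst case, and we find the exact value at which this changes.

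1. The prior of a module is log-concave exactly when $R\ge m+n$ (Theorem 1).
2. If every module meets this bound, the Gibbs sampler with known variances converges in polynomially many sweeps (Theorem 2). No assumption is made on incoherence, signal rank, initialization or identifiability.
3. For any fixed module size of at least $3\times4$, every smaller width makes the problem NP-hard as the number of modules grows (Theorem 3).

The hard instances have no missing entries, bounded data and modules of constant size. Their difficulty comes entirely from the linkage. It extends to the posterior mean of the overall signal, even at widths where the mode is given by a convex program.

## 2. Formal framework and notation

Let $X:M\times N$ be the concatenation of blocks $X_{ij}$ over row sets $i=1,\dots,I$ and column sets $j=1,\dots,J$. Module $k=1,\dots,K$ occupies a union of row sets with $m_k$ rows and a union of column sets with $n_k$ columns. We write its value as $S_k:m_k\times n_k$, and pad it with zeros when forming the overall signal $T=\sum_kS_k$. The data are taken as given, without further centering or scaling.

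We use $|\cdot|$ for the Euclidean or Frobenius norm, also for tuples such as $S=(S_k)_k$. The nuclear and operator norms are $\|\cdot\|_*$ and $\|\cdot\|$. The $m\times m$ Wishart law with identity scale and $r$ degrees of freedom is $\mathcal W_m(r)$. The letters $c,C$ denote positive constants that may change between lines.

BIDIFAC+ minimizes
$$\tfrac12|X-T|^2+\sum_k\lambda_k\|S_k\|_*,\tag{1}$$
with default penalties $\lambda_k=\sqrt{m_k}+\sqrt{n_k}$.

## 3. Existing Bayesian factorization methods

Gibbs sampling with Gaussian factors is widely used for a single matrix (Salakhutdinov and Mnih, 2008). Samorodnitsky, Wendt and Lock (2022) apply it to joint and individual modules, starting from the mode. Lock (2024) treats bidimensionally linked data by a variational approximation. These works do not bound the time needed to reach the posterior, and Cui and Gorodetsky (2024) report poor Gibbs mixing in matrix completion.

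Moitra and Risteski (2020) prove polynomial mixing of Langevin dynamics for a symmetric factorization. Their result assumes low noise and well-conditioned measurements, and concerns a neighborhood of a manifold of optima. Another route replaces the factor prior by the log-concave density proportional to $e^{-\lambda\|S\|_*}$ (Segert and Wycoff, 2025; Tolbert, 2026). Segert and Wycoff also compare its tails with those of a product of square Gaussian matrices.

On the negative side, Tosh and Dasgupta (2019) derive hardness of posterior sampling from hardness of likelihood maximization. Talwar (2019) constructs functions for which optimization is easy and sampling is hard. Theorem 3 exhibits this separation within the BIDIFAC+ model.

## 4. Model and sampling algorithm

Let $S_k=U_kV_k^\top$, where $U_k:m_k\times R_k$ and $V_k:n_k\times R_k$ have independent $N(0,1/\lambda_k)$ entries. We observe $y=\mathcal A(S)+e$, where $\mathcal A$ is a known linear map and $e$ is standard Gaussian. The posterior is
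$$\pi(U,V)\propto\exp\Big\{-\tfrac12|y-\mathcal A(S)|^2-\sum_k\tfrac{\lambda_k}2\big(|U_k|^2+|V_k|^2\big)\Big\}.\tag{2}$$

Complete data correspond to $y=X$ and $\mathcal A(S)=T$. The mode then solves (1) whenever $R_k\ge\min(m_k,n_k)$ for all $k$ (Lock et al., 2022, Section 8). Other choices of $\mathcal A$ give missing entries or blocks, known unequal variances, and modules masked to a non-rectangular pattern.

The two-block Gibbs sampler proceeds as follows.

1. Initialize $V=(V_k)_k$ arbitrarily.
2. Draw $U=(U_k)_k$ from its Gaussian conditional law given $V$.
3. Draw $V$ from its Gaussian conditional law given $U$.
4. Record $S_k=U_kV_k^\top$ for each $k$, and return to step 2.

Rotating the columns of $U_k$ and $V_k$ together leaves (2) unchanged. Hence the Gram matrices $W=(U_kU_k^\top)_k$ and $W'=(V_kV_k^\top)_k$ form a two-block Gibbs sampler of their own, which determines the law of the recorded modules. Its spectral gap is
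$$\mathrm{gap}=\inf_{h,g}\frac{\mathbb E_\pi\{h(W)-g(W')\}^2}{\operatorname{Var}_\pi g(W')}.\tag{3}$$
This is one minus the squared maximal correlation of $W$ and $W'$ (Liu, Wong and Kong, 1994). In particular, it is unchanged if the denominator is replaced by $\operatorname{Var}_\pi h(W)$.

## 5. Log-concavity

**Theorem 1.** *Let $U:m\times R$ and $V:n\times R$ have independent standard Gaussian entries, with $R\ge1$. The law of $UV^\top$ is log-concave if and only if $R\ge m+n$.*

For $R\ge m+n+1$ there is a short argument. The product is a block of a $\mathcal W_{m+n}(R)$ matrix, whose density is then log-concave, and marginals inherit log-concavity (Prékopa, 1973). At $R=m+n$ the Wishart density is unbounded and this argument fails. The scalar and vector cases have explicit Bessel densities (Mattei, 2017; Gaunt and Ouimet, 2026). For matrices, we derive a differential equation for the density and apply a two-point maximum principle in the manner of Korevaar (1983). All proofs are in Appendix B.

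**Corollary 1.** *Suppose $R_k\ge m_k+n_k$ for all $k$. Under any likelihood that is log-concave in $S$, the posterior of $S$ is log-concave. For complete data under (2), the posterior covariance of $T$ is at most the identity, and $X\mapsto\mathbb E(T\mid X)$ is 1-Lipschitz.*

Thus highest posterior density regions for the whole decomposition are convex, even when (1) has several solutions.

## 6. Convergence

The sampler moves in the factors, where the posterior is not in general log-concave. Theorem 1 nevertheless controls it. Put
$$d=\sum_kR_k(m_k+n_k),\qquad D=d+|y|^2,\qquad a=1+\|\mathcal A\|/\min_k\lambda_k .$$

**Theorem 2.** *Suppose $R_k\ge m_k+n_k$ for all $k$. There are universal constants $c,C$ such that, for every $\mathcal A$, $y$ and $\lambda_k>0$,*
$$\mathrm{gap}\ge cD^{-8}.$$
*For $0<\varepsilon<1$ and any initial value, the modules recorded after $CD^9\log(aD/\varepsilon)$ or more sweeps are within $\varepsilon$ of their posterior law in total variation.*

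The proof also gives $\mathbb E|S|^2\le D^2$, both under the posterior and after any sweep. Averaging independent runs therefore yields the posterior mean to any inverse polynomial accuracy with polynomially many Gaussian draws.

## 7. Hardness

Fix $m\ge3$, $n\ge4$ and $1\le R\le m+n-1$. Call an instance *standard* if

- $X$ is completely observed, with unit noise variance;
- every module has size $m\times n$, width $R$ and the default penalty;
- no entry of $X$ lies in more than four modules.

The list of modules is part of the input, and $I$, $J$ and $K$ may grow.

**Theorem 3.** *There are constants $x_0,\varepsilon_0>0$, depending only on $m,n,R$, such that the following hold for standard instances with rational entries in $[0,x_0]$.*

1. *For infinitely many $K$, some instance has $\mathrm{gap}\le e^{-K}$.*
2. *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm samples the modules, rounded entrywise to integers, within total variation $1/2$ of their posterior law on all instances.*
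3. *It is NP-hard, under Turing reductions, to compute $\hat T$ with $|\hat T-\mathbb E(T\mid X)|\le\varepsilon_0\sqrt K$.*

*Parts 2 and 3 also hold if the widths are drawn independently from a fixed prior whose largest support point is $R$. The constants then depend on that prior.*

The modules cover between $mnK/4$ and $mnK$ entries, so part 3 concerns a constant root mean squared error on those entries. For the same data at width $m+n$, Theorem 2 gives polynomial convergence. The two theorems therefore leave no width undecided.

The mechanism is a volume effect. Let $\delta=m+n-R$. A module with one large singular value $t$ pays the nuclear norm penalty and an additional factor of order $t^{-\delta/2}$. When $\delta\ge1$, the posterior favors decompositions with few active modules among those that (1) rates equally. Overlap can cancel this factor, because overlapping modules absorb each other's fluctuations. The construction in Appendix A preserves it for almost all modules, even when $\delta=1$.

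## 8. Discussion

For modules of any fixed size of at least $3\times4$, worst-case posterior computation is tractable exactly when the module prior is log-concave, assuming $\mathrm{NP}\ne\mathrm{RP}$. In particular, the natural width $\min(m,n)$ is on the hard side, as is any fixed prior on the ranks $1,\dots,\min(m,n)$. Width $m+n$ is the smallest choice with a general guarantee, and it leaves the BIDIFAC+ mode unchanged.

Theorem 3 uses a growing number of modules and specially constructed data. It does not settle the case of a fixed grid of large blocks, or of data drawn from the model. The exponents in Theorem 2 are not optimized. Finally, these results concern computation: draws from a wide prior have full rank, and we make no claim about contraction rates or frequentist coverage.

## Appendix A. Module construction

We follow the usual plan of encoding a gap problem in gadgets with two phases (Luby and Vigoda, 1999; Sly, 2010).

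**Formulas.** Call a CNF formula on $\nu$ variables *admissible* if each clause has two or three distinct variables, each variable occurs exactly three times, and no two variables share two clauses. There is a constant $\gamma>0$ with the following properties.

- **(F1)** It is NP-hard to distinguish satisfiable admissible formulas from those in which every assignment violates more than $\gamma\nu$ clauses.
- **(F2)** There are arbitrarily large admissible formulas, satisfied by both constant assignments, in which any assignment violating at most $\gamma\nu$ clauses is constant on at least $90\%$ of the variables.

For (F1), Feige (1998) proves that it is NP-hard to distinguish satisfiable 3CNF formulas from those in which a fixed fraction of clauses must fail, when each variable occurs in exactly five clauses. Replace the occurrences of each variable by distinct copies, joined in a cycle of implications. The result is admissible. Making an inconsistent cycle consistent affects at most five original clauses, so a constant gap remains.

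For (F2), impose two opposite implications on each edge of a cubic expander and make the same replacement. Edge expansion gives the claim.

**Panels.** Let $L\ge20$ be even, $p=3L/2$ and $f(\ell)=\lfloor3\ell/2\rfloor$. Each variable receives a *panel* with rows $\mathbb Z_p$ and columns $\{1,2,3,4\}\times\mathbb Z_p$. For each *layer* $\ell\in\mathbb Z_L$ and each $s\in\mathbb Z_p$, the *tile* $(\ell,s)$ has rows $s,s+1,s+2$ and columns
$$(1,s-f(\ell)),\quad(2,s-f(\ell+1)),\quad(3,s+f(\ell)),\quad(4,s+f(\ell+1)).$$

In any one column, the tiles of successive layers cover intervals of three rows, shifted alternately by one and by two. This gives two properties.

- **(P1)** Every panel entry lies in exactly two tiles of that panel, in consecutive layers. Thus the even layers partition the panel, and so do the odd layers.
- **(P2)** In layer $\ell-1$, tile $(\ell,s)$ meets the tiles with indices $s\pm1$ and $s\pm2$. In its four columns the shared rows are, in some order, $\{s\}$, $\{s,s+1\}$, $\{s+1,s+2\}$ and $\{s+2\}$. These six entries form a spanning tree on its three rows and four columns.

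**Clauses.** To occurrence $j=0,1,2$ of a variable, assign the *special* tile $(2,10j)$ if the literal is positive and $(1,10j)$ if it is negative. The special tiles of one panel have disjoint rows and disjoint columns.

For each clause, identify the rows of its special tiles, and likewise their columns, so that they become a single *clause tile*. By admissibility, two panels overlap only on a clause tile. Each entry of that tile also lies in one nonspecial tile from each participating panel, of parity opposite to that panel's special tile.

**Modules and data.** Extend each tile to an $m\times n$ module by adding $m-3$ rows and $n-4$ columns used by no other module. Treat every row and every column as its own set.

For a positive integer $x$, set $X=(b-1)x$ on the tile of each clause with $b$ literals. Set $X=x$ on all other panel entries and $X=0$ elsewhere. This is a standard instance with entries in $[0,2x]$.

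Call the modules in layers $4,\dots,L-1$ *regular*. Write their number as $2K_1=(L-4)p\nu$. The remaining modules number $K_0\le4p\nu$.

## Appendix B. Proofs

### B.1. Proof of Theorem 1 and Corollary 1

**Necessity.** The product has characteristic function $\det(I+\Theta^\top\Theta)^{-R/2}>0$ and a nonsingular covariance. If its law were log-concave, it would have a bounded density. A bounded density with a nonnegative characteristic function has an integrable characteristic function, by Gaussian smoothing and monotone convergence.

Now integrate out the $m$ rows of $\Theta$ in turn, using the matrix determinant lemma. Each step lowers $R$ by one. The last step leaves $\int_{\mathbb R^n}(1+|\theta|^2)^{-(R-m+1)/2}d\theta$, which is finite only if $R\ge m+n$.

**Sufficiency.** For real $\kappa\ge0$, let $\Gamma\sim\mathcal W_m(m+\kappa)$ and define
$$F_\kappa(S)=\mathbb E\,e^{-\operatorname{tr}A/2},\qquad A=S^\top\Gamma^{-1}S .$$
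Given $W=UU^\top$, the columns of $S=UV^\top$ are independent $N(0,W)$. The joint density of $(W,S)$ is therefore proportional to
$$\det(W)^{(\kappa-1)/2}\exp\{-\tfrac12\operatorname{tr}W-\tfrac12\operatorname{tr}S^\top W^{-1}S\},\qquad\kappa=R-m-n.\tag{4}$$
So $S$ has density proportional to $F_\kappa$, a Bessel function of matrix argument (Herz, 1955). By Scheffé's lemma, $F_\kappa\to F_0$ pointwise as $\kappa\downarrow0$. It suffices to prove that $u=-\log F_\kappa$ is convex for $\kappa>0$.

**Lemma 1.** *For $\kappa>0$, the function $u$ is continuously differentiable and $\|\nabla u\|\le1$. For each $0<t<1$ there is a constant $C_t$ with*
$$t\|S\|_*-C_t\le u(S)\le\|S\|_*.$$

*Proof.* The gradient of $e^{-\operatorname{tr}A/2}$ has norm at most $(\operatorname{tr}\Gamma^{-1})^{1/2}$. This is integrable, because $1/(\Gamma^{-1})_{ii}\sim\chi^2_{\kappa+1}$. Hence $u$ is $C^1$.

Separate the first row $S_1$ of $S$ from the other rows $S_2$, and partition $\Gamma$ accordingly. The Schur complement $s=\Gamma_{11}-\Gamma_{12}\Gamma_{22}^{-1}\Gamma_{21}$ is $\chi^2_{\kappa+1}$ and independent of $(\Gamma_{12},\Gamma_{22})$. Moreover,
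$$\operatorname{tr}A=\rho^2/s+\operatorname{tr}S_2^\top\Gamma_{22}^{-1}S_2,\qquad\rho=|S_1-\Gamma_{12}\Gamma_{22}^{-1}S_2|.$$

Averaging $e^{-\rho^2/(2s)}$ over $s$ gives a multiple of $\rho^\alpha\mathsf K_\alpha(\rho)$, where $\alpha=(\kappa+1)/2$ and
$$\mathsf K_\alpha(\rho)=\int_0^\infty e^{-\rho\cosh z}\cosh(\alpha z)\,dz.$$
The logarithmic derivative of $\rho^\alpha\mathsf K_\alpha(\rho)$ is $-\mathsf K_{\alpha-1}/\mathsf K_\alpha$. It lies in $[-1,0]$, since $|\alpha-1|\le\alpha$. So $u$ is 1-Lipschitz in $S_1$. Invariance under left rotations gives $\|\nabla u\|\le1$, and $u(0)=0$ then gives the upper bound.

For the lower bound, use $t^2\operatorname{tr}\Gamma+\operatorname{tr}A\ge2t\|S\|_*$ and $\mathbb Ee^{t^2\operatorname{tr}\Gamma/2}<\infty$. ∎

Let $E_{ij}$ be the $n\times n$ matrix units, and define
$$\mathcal L\phi(S)=\sum_{i,j}\frac{d^2}{dt^2}\phi(S+tSE_{ij})\Big|_{t=0}-(n+\kappa-1)\langle S,\nabla\phi(S)\rangle .$$
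These second derivatives of $F_\kappa$ exist at every $S$. Indeed, for small $t$ the differentiated integrand is bounded by a polynomial in $\operatorname{tr}A$ times $e^{-\operatorname{tr}A/4}$.

The next identity is a form of the matrix Bessel equation (compare Rider and Valkó, 2016). We derive it directly because we need it at singular $S$ as well.

**Lemma 2.** *For $\kappa>0$ and every $S$, we have $\mathcal Lu(S)=|S^\top\nabla u(S)|^2-|S|^2$.*

*Proof.* Assume $S\neq0$, since the claim is trivial otherwise. Replacing $S$ by $S+tSE_{ij}$ changes $\operatorname{tr}A$ to $\operatorname{tr}A+2tA_{ij}+t^2A_{ii}$. Therefore
$$\mathcal LF_\kappa=\mathbb E\big[\{\operatorname{tr}(A^2)+(\kappa-1)\operatorname{tr}A\}e^{-\operatorname{tr}A/2}\big].$$

Let $\psi(\Gamma)$ be expression (4) with $W=\Gamma$. Its derivative in the direction $SS^\top$ is
$$\tfrac12\{\operatorname{tr}(A^2)+(\kappa-1)\operatorname{tr}A-|S|^2\}\,\psi,$$
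which is integrable over the positive definite cone.

A line in this direction that meets the cone does so in a ray $\{\Gamma_0+tSS^\top:t>0\}$, with $\Gamma_0$ singular. Clearly $\psi\to0$ as $t\to\infty$. For a null vector $v$ of $\Gamma_0$,
$$\operatorname{tr}A\ge|S^\top v|^2/(v^\top\Gamma v)=1/t,$$
so $\psi\to0$ as $t\to0$ as well. By Fubini's theorem the derivative integrates to zero. This gives $\mathcal LF_\kappa=|S|^2F_\kappa$, and substituting $F_\kappa=e^{-u}$ proves the claim. ∎

Fix $\epsilon>0$ and consider
$$\Psi(S,\tilde S)=2u\big(\tfrac12(S+\tilde S)\big)-(1+\epsilon)\{u(S)+u(\tilde S)\}.$$
By Lemma 1 with $t>1/(1+\epsilon)$, this function tends to $-\infty$ at infinity. Let $(S,\tilde S)$ be a maximizer, let $H$ be its midpoint, and put $G=\nabla u(H)$. The first-order conditions give
$$\nabla u(S)=\nabla u(\tilde S)=G/(1+\epsilon).$$

The second derivative of $\Psi$ in each direction $(SE_{ij},\tilde SE_{ij})$ is nonpositive. Sum over $i,j$, and note that the first-order terms of $\mathcal L$ cancel because $2H=S+\tilde S$. With $w(Y)=|Y|^2-|Y^\top G|^2$, Lemma 2 gives
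$$\begin{aligned}0&\ge2\mathcal Lu(H)-(1+\epsilon)\{\mathcal Lu(S)+\mathcal Lu(\tilde S)\}\\&\ge w(S)+w(\tilde S)-2w(H)+\epsilon\big(|S|^2+|\tilde S|^2\big).\end{aligned}$$

The quadratic form $w$ is convex because $\|G\|\le1$. Hence $S=\tilde S=0$, and $\Psi\le0$ everywhere. Letting $\epsilon\downarrow0$ shows that the continuous function $u$ is midpoint convex, and so convex. This proves Theorem 1.

For Corollary 1, products and linear images of log-concave laws are log-concave. With complete data, the posterior of $T$ is a log-concave law multiplied by $e^{-|X-T|^2/2}$. Such a law has covariance at most the identity (Brascamp and Lieb, 1976). This covariance is the Jacobian of the posterior mean. ∎

### B.2. Proof of Theorem 2

Rescale the factors so that every $\lambda_k=1$. Then $\|\mathcal A\|\le a$.

Let $G_V$ be the linear map $U\mapsto\mathcal A((U_kV_k^\top)_k)$. Given $V$, the law of $U$ is Gaussian with covariance $(I+G_V^\top G_V)^{-1}\preceq I$ and a mean of norm at most $|y|/2$. The same holds with the roles exchanged, so
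$$\mathbb E(|U|^2\mid V)\le D,\qquad\mathbb E(|V|^2\mid U)\le D.\tag{5}$$

The likelihood depends only on $S$. Given $S$, the factors therefore have their prior conditional law, independently across modules. Projecting the rows of $V_k$ onto the row space of $U_k$ and its complement, and then doing the reverse, gives
$$W_k'=\Gamma_k'+S_k^\top W_k^{-1}S_k,\qquad W_k=\Gamma_k+S_k(W_k')^{-1}S_k^\top .\tag{6}$$
Here $\Gamma'_k\sim\mathcal W_{n_k}(R_k-m_k)$ is independent of $(W,S)$, and $\Gamma_k\sim\mathcal W_{m_k}(R_k-n_k)$ is independent of $(W',S)$. Both are almost surely invertible, because $R_k\ge m_k+n_k$.

Recursion (6) is the continued fraction for the matrix generalized inverse Gaussian law (Bernadac, 1995). The next lemma quantifies a contraction of the kind studied by Bougerol (1993). Let $\mathcal B=\{|S|\le2D\}$.

**Lemma 3.** *For almost every $S\in\mathcal B$ and all square-integrable $h(W)$ and $g(W')$,*
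$$\operatorname{Var}(h\mid S)\le CD^5\,\mathbb E\{(h-g)^2\mid S\}.$$

*Proof.* Fix $S$, and let $P$ be the kernel $W\to W'\to W$ of the conditional law. On one module it acts by
$$W\mapsto\Gamma+\Phi(W),\qquad\Phi(W)=S(\Gamma'+S^\top W^{-1}S)^{-1}S^\top,$$
with fresh independent $\Gamma$ and $\Gamma'$. Let $\beta$ be the product of their smallest eigenvalues, and put $\theta=4D^2/(4D^2+\beta)$.

We have $\Phi\preceq(4D^2/\beta)\Gamma$, and hence $\Phi\preceq\theta(\Gamma+\Phi)$. If $W\preceq(1+r)\tilde W$ with $r\ge0$, then $\Phi(W)\preceq(1+r)\Phi(\tilde W)$. It follows that
$$\Gamma+\Phi(W)\preceq(1+\theta r)\{\Gamma+\Phi(\tilde W)\}.$$
So the least $r\ge0$ for which $W\preceq(1+r)\tilde W$ and $\tilde W\preceq(1+r)W$ contracts by the factor $\theta$. Let $\varrho(W,\tilde W)$ be the sum of these quantities over the modules.

Each $1/(\Gamma^{-1})_{ii}$ is chi-squared with at least one degree of freedom. It is therefore below $1/(4m_k^2)$ with probability at most $1/(2m_k)$. So $\lambda_{\min}(\Gamma)\ge1/(4m_k^3)$ with probability at least $1/2$, and similarly for $\Gamma'$. Since $m_kn_k\le D$, we obtain $\mathbb E\theta\le\bar\theta:=1-cD^{-5}$.

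Let $h$ be smooth, of conditional mean zero, and compactly supported in the product of the open cones. Then $|h(W)-h(\tilde W)|\le C_h\varrho(W,\tilde W)$. Running two chains with the same Wishart draws gives
$$|P^jh(W)-P^jh(\tilde W)|\le C_h\bar\theta^j\varrho(W,\tilde W).$$
Fixing $\tilde W$ and integrating against $h(W)$ gives $\langle h,P^jh\rangle=O(\bar\theta^j)$.

The operator $P$ is self-adjoint and positive semidefinite, so the spectral measure of $h$ is supported in $[0,\bar\theta]$. Such $h$ are dense among the mean-zero functions. Thus $P$ has gap at least $cD^{-5}$, and the conditional version of (3) finishes the proof. ∎

**Lemma 4.** *Under $\pi(\cdot\mid\mathcal B)$, every square-integrable $h(W)$ satisfies $\operatorname{Var}h\le CD^3\,\mathbb E\operatorname{Var}(h\mid S)$.*

*Proof.* Let $\mu_S$ be the law of $W$ given $S$, which is determined by (4). Put $F(S)=\prod_kF_{\kappa_k}(S_k)$, where $\kappa_k=R_k-m_k-n_k$. For two values $S,\tilde S$, write $H=(S+\tilde S)/2$ and $\Delta=(S-\tilde S)/2$. The parallelogram identity gives
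$$\int\sqrt{d\mu_S\,d\mu_{\tilde S}}=\frac{F(H)}{\sqrt{F(S)F(\tilde S)}}\;\mathbb E_{\mu_H}\exp\Big\{-\tfrac12\sum_k\operatorname{tr}\Delta_k^\top W_k^{-1}\Delta_k\Big\}.$$

The ratio is at least one by Theorem 1. By (6), $W_k\succeq\Gamma_k$, so the expectation is at least $F(\Delta)$. This holds for almost every $H$, and then for every $H$ by continuity. Lemma 1, with its limit at $\kappa=0$, gives $F(\Delta)\ge e^{-\sqrt D|\Delta|}$.

If $|S-\tilde S|\le r:=1/(4\sqrt D)$, the square of the displayed integral therefore exceeds $3/4$. Hence $\mu_S$ and $\mu_{\tilde S}$ are within $1/2$ in total variation. The same is true of the transition laws of the reversible chain $Q:S\to W\to S$ under $\pi(\cdot\mid\mathcal B)$.

The stationary law $\mu$ of $Q$ is log-concave on a convex set of diameter $4D$. We use the isoperimetric inequality of Lovász and Simonovits (1993): if $A_1,A_2,A_3$ partition this set and $A_1,A_2$ are at distance at least $r$, then
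$$\mu(A_3)\ge\frac{2r}{4D}\min\{\mu(A_1),\mu(A_2)\}.$$

Given a set $A$, take
$$A_1=\{S\in A:Q(S,A^c)<\tfrac14\},\qquad A_2=\{S\notin A:Q(S,A)<\tfrac14\}.$$
These sets are at distance at least $r$, and the stationary flow out of $A$ is at least $\mu(A_3)/8$. Either $A_3$ contains half the mass of $A$ or of $A^c$, or the isoperimetric inequality applies with $A_1$ and $A_2$ each retaining half. In both cases the flow is at least $cD^{-3/2}\min\{\mu(A),\mu(A^c)\}$.

A reversible chain with conductance $\phi$ has gap at least $\phi^2/8$ (Lawler and Sokal, 1988). So $Q$ has gap at least $cD^{-3}$. The symmetry of maximal correlation gives the claim. ∎

**The gap.** Let $\eta=\mathbb E_\pi(h-g)^2$ and $h_0=\mathbb E_\pi(h\mid\mathcal B)$. Lemmas 3 and 4 give
$$\mathbb E_\pi[(h-h_0)^2;\mathcal B]\le CD^8\eta.$$
By (5), each of the events $|U|^2\le2D$ and $|V|^2\le2D$ has conditional probability at least $1/2$ given the other factor. Together they imply $\mathcal B$. Therefore
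$$\begin{aligned}\operatorname{Var}_\pi g&\le2\,\mathbb E_\pi[(g-h_0)^2;\,|U|^2\le2D]\\&\le4\eta+4\,\mathbb E_\pi[(h-h_0)^2;\,|U|^2\le2D]\\&\le4\eta+8\,\mathbb E_\pi[(h-h_0)^2;\,\mathcal B]\le CD^8\eta .\end{aligned}$$

**An arbitrary start.** Put $b=2D+4\log(4/\varepsilon)$. By Gaussian concentration, the first sweep has $|U|^2\le b$ and $|V|^2\le b$ with probability at least $1-\varepsilon/2$.

Let $d_V$ be the dimension of $V$. The Gaussian formulas give
$$\pi(V\mid U)\le(2\pi)^{-d_V/2}(1+a^2|U|^2)^{d/2},$$
$$\pi(V)\ge(2\pi)^{-d_V/2}e^{-(|V|^2+|y|^2)/2}(1+a^2|V|^2)^{-d/2}.$$
Apart from mass $\varepsilon/2$, the law of the first $V$ thus has density at most $B=e^b(1+a^2b)^d$ relative to its posterior. The same holds for the first $W'$.

After $j$ further sweeps, the total variation distance for $W'$ is at most $\varepsilon/2+\sqrt B(1-\mathrm{gap})^j$. This also bounds the distance for the next recorded modules. Since $\log B\le CD\log(aD/\varepsilon)$, the theorem follows. ∎

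### B.3. Proof of Theorem 3

We use the instance of Appendix A, with $\delta=m+n-R\ge1$ and $\lambda=\sqrt m+\sqrt n$. In this subsection $c$ and $C$ depend only on $m,n,R$. They do not depend on $L$, $x$ or the formula.

Within a module, let $u$ and $v$ be the positive unit vectors that are constant on the rows and columns of its tile and zero elsewhere. The indicator of the tile is $\mathbf 1=\sqrt{12}\,uv^\top$.

Let $Z$ equal $\lambda/\sqrt{12}$ on panel entries and zero elsewhere. Its restriction to every module is $\lambda uv^\top$. Completing the square in (2) gives $\pi\propto e^{-\mathcal E}$, where
$$\mathcal E=\tfrac12|X-Z-T|^2+\sum_kq_k,\qquad q=\tfrac\lambda2\big(|U|^2+|V|^2\big)-\lambda u^\top UV^\top v .$$
We call the integral of $e^{-\mathcal E}$ over an event its *mass*.

**One module.** Define
$$w=\tfrac12(U^\top u+V^\top v),\quad t=|w|^2/\sqrt{12},\quad U^\circ=U-uw^\top,\quad V^\circ=V-vw^\top .$$
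Then $w$ ranges over $\mathbb R^R$, and $(U^\circ,V^\circ)$ ranges over the subspace $U^{\circ\top}u+V^{\circ\top}v=0$. Direct expansion gives
$$\tfrac\lambda2\big(|U^\circ|^2+|V^\circ|^2\big)\le q\le\lambda\big(|U^\circ|^2+|V^\circ|^2\big),$$
$$S=t\mathbf 1+\zeta+U^\circ V^{\circ\top},\qquad\zeta=U^\circ wv^\top+u(V^\circ w)^\top .\tag{7}$$

For a regular module, let $\mathcal T$ consist of the six entries in (P2) and all entries of the module outside its tile. Write $|\cdot|_{\mathcal T}$ for the Frobenius norm on those entries.

**Lemma 5.** *For every $\tau\ge0$, the following hold.*

1. *The set $\{q\le C,\ |S-\tau\mathbf 1|\le C,\ |t-\tau|\le2\}$ has volume at least $c(1+\tau)^{-\delta/2}$.*
2. *For a regular module and every matrix $Y$,*
$$\int_{t\ge\tau}e^{-q/2-|Y-S|_{\mathcal T}^2/4}\,dU\,dV\le C(1+\tau)^{-\delta/2}.$$

*Proof.* Let $\mathcal V=\{\alpha v^\top+u\beta^\top\}$, a space of dimension $m+n-1$. For fixed $w\ne0$, the matrix $\zeta/|w|$ ranges over the orthogonal complement of $\mathbf 1$ in $\mathcal V$. It is an isometric image of $m+n-2$ orthonormal coordinates of $(U^\circ,V^\circ)$.

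Use polar coordinates for $w$. The volume element becomes a constant times
$$t^{R/2-1}\,t^{-(m+n-2)/2}\,dt\,d\zeta=t^{-\delta/2}\,dt\,d\zeta,$$
multiplied by the measures for the direction of $w$ and for the remaining coordinates.

For part 1, take $t\in[\tau+1,\tau+2]$, $|\zeta|\le1$, and the remaining coordinates in the unit ball.

For part 2, use $s^2/4\ge cs-c^2$, with $c$ small enough that $c|U^\circ V^{\circ\top}|\le q/4$. By (7), the integrand is at most
$$C\exp\{-q/4-c\,|Y-t\mathbf 1-\zeta|_{\mathcal T}\}.$$
An element of $\mathcal V$ that vanishes on a spanning tree of the tile vanishes on the whole tile. So $|\cdot|_{\mathcal T}$ is a norm on $\mathcal V$, and $e^{-c|Y-t\mathbf 1-\zeta|_{\mathcal T}}$ has an integral over $(t,\zeta)$ that is bounded uniformly in $Y$. The factor $e^{-q/4}$ controls the remaining coordinates.

This proves the bound for $\tau\ge1$. The region $t\le1$ contributes at most a constant. ∎

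**Reading an assignment.** For each variable, take the tile $(4,0)$ of its panel as a reference. Consider three numbers from that module: a fixed tile entry of $S_k$ rounded to an integer, $|U_k|^2/\sqrt{12}$, and $|V_k|^2/\sqrt{12}$. Each defines a *reading*, in which the variable is true if the number exceeds $x/2$.

By (7) and the definition of $U^\circ,V^\circ$, these numbers differ from $t_k$ by at most
$$e_k=C\big(1+\sqrt{t_kq_k}+q_k\big).$$
We also have $|S_k-t_k\mathbf 1_k|\le e_k$.

**Lemma 6.** *Let $0<\eta<1/100$, and put $z=e^{-C_0K}x^{-\delta(K_1+K_0)/2}$ for a suitable constant $C_0$. There is an $L$ such that, for all sufficiently large $x$ and every admissible formula, some event $\mathcal G$ has the following properties.*

1. *For each satisfying assignment, the event that all three readings equal it has mass at least $z$.*
2. *The complement of $\mathcal G$ has mass at most $z\,x^{-\eta K/20}$.*
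3. *On $\mathcal G$, the readings agree on all but $3\eta\nu$ variables, and each violates at most $9\eta\nu$ clauses.*

*Proof.* Choose $L$ so that $(m+n)K_0\le\eta K_1/2$. This is possible because $K_0/K_1\le8/(L-4)$. In particular, $K\le3K_1$.

*Part 1.* Give the nonspecial even tiles of true variables, and the nonspecial odd tiles of false variables, the value $\tau_k=x$. Give all other nonspecial tiles the value zero. A clause tile with $b$ literals, of which $b'$ are false, receives $(b-1-b')x\ge0$.

Then $\sum_k\tau_k\mathbf 1_k=X$, and exactly $K_1$ regular tiles have a nonzero value. On the product of the sets in Lemma 5(1), we have $\mathcal E\le CK$, and all readings are correct for large $x$. The mass of this product is at least $z$.

*Part 2.* The tile entries of $S_k$ sum to at least $12t_k-Cq_k$. Summing $T$ over all panel entries therefore gives
$$\sum_kt_k\le C(Kx+\mathcal E).\tag{8}$$
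Hence $e^{-3\mathcal E/4}\le\exp\{CK-\mathcal E/2-c\sum_kt_k/x\}$. We claim that, for any set $\mathcal S$ of regular modules,
$$\int_{\{t_k\ge x/10\ \text{for all }k\in\mathcal S\}}e^{-3\mathcal E/4}\le e^{CK}x^{-\delta|\mathcal S|/2+RK_0/2}.\tag{9}$$

To see this, retain in the residual only the sets $\mathcal T$ of the regular modules. These sets are disjoint. Each involves only its own module and modules of the preceding layer. We can thus integrate out layers $L-1,L-2,\dots,4$ in that order, applying Lemma 5(2) to each module. Each of the other $K_0$ modules contributes $\int e^{-q/2-ct/x}\le Cx^{R/2}$. This proves (9).

Let $\mathcal G$ be the event that

- $\mathcal E\le(4+2m+2n)K\log x$, and
- fewer than $(1+\eta)K_1$ regular modules have $t_k\ge x/10$.

By (9) with $\mathcal S=\varnothing$, failure of the first condition has mass at most $ze^{CK}x^{-K}$. By (9) and a union bound over at most $2^K$ sets, failure of the second has mass at most
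$$z\,e^{CK}x^{-\delta\eta K_1/2+(m+n)K_0/2}\le z\,e^{CK}x^{-\eta K/12}.$$
Part 2 follows for large $x$.

*Part 3.* Let $r=X-\sum_kt_k\mathbf 1_k$. On $\mathcal G$, (8) and the Cauchy–Schwarz inequality bound both $\sum_ke_k$ and the sum of the absolute entries of $r$ by $CK\sqrt{x\log x}$.

Call a variable *accurate* if the absolute entries of $r$ on its panel, together with $e_k$ for its reference tile, sum to at most $x/20$. Each entry lies in at most three panels, and $K\le Lp\nu$. So for large $x$, all but $\eta\nu$ variables are accurate.

Two overlapping nonspecial tiles satisfy $t_k+t_l=x-r_{ij}$ at any shared entry $(i,j)$. By (P2), the nonspecial tiles of a panel are connected through such overlaps. Indeed, layers $3,\dots,L-1,0$ are connected and contain no special tile, and every tile in layer 1 or 2 meets one of them.

Let $t_*$ be the value of $t$ for the reference tile of an accurate variable. Summing along simple paths shows that its nonspecial even tiles have $t_k$ within $x/20$ of $t_*$. Its nonspecial odd tiles have $t_k$ within $x/20$ of $x-t_*$.

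At least half of its regular tiles therefore have $t_k\ge x/10$, and all of them do if $t_*\in[x/5,4x/5]$. By the definition of $\mathcal G$, the latter happens for at most $2\eta\nu$ accurate variables. Call the remaining accurate variables *decided*. At most $3\eta\nu$ variables are not decided, and all readings agree on the decided ones.

Suppose a clause has $b$ literals, all decided and false. Each entry of its tile lies in $b$ nonspecial tiles with $t_k\ge3x/4$. At that entry,
$$r_{ij}\le(b-1)x-3bx/4\le-x/4,$$
which contradicts accuracy. So every violated clause contains a variable that is not decided, and there are at most $9\eta\nu$ such clauses. ∎

We now fix $\eta<\min(\gamma/9,1/100)$, then $L$, and then a sufficiently large integer $x$. Set $x_0=2x$ and $\varepsilon_0=1/x$. Let $\mathcal Z$ denote the total mass.

**Part 1 of the theorem.** Use the formulas in (F2). Let $h(W)$ and $g(W')$ indicate that a majority of variables are true in the readings from $U$ and from $V$, respectively.

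By Lemma 6(3), $h=g$ on $\mathcal G$. By Lemma 6(1), each value of $h$ has probability at least $z/\mathcal Z$, so $\operatorname{Var}_\pi h\ge z/(2\mathcal Z)$. Then (3) and Lemma 6(2) give
$$\mathrm{gap}\le2x^{-\eta K/20}\le e^{-K}.$$

**Part 2 of the theorem.** Use the formulas in (F1). Run the sampler, and accept if the reading from $S$ violates at most $\gamma\nu$ clauses.

If the formula is satisfiable, then $\mathcal Z\ge z$ and $\pi(\mathcal G)\ge0.9$, so we accept with probability at least $0.4$. In the other case of (F1) we never accept. The instance has polynomial size, so $\mathrm{NP}=\mathrm{RP}$.

**Part 3 of the theorem.** In the satisfiable case of (F1), $\mathcal Z\ge z$. In the other case $\mathcal G$ is empty, so $\mathcal Z\le zx^{-\eta K/20}$. Because $x$ is large, it suffices to compute $\log\mathcal Z$ to within $CK$.

Define the convex function
$$\Lambda(s)=\log\mathbb E_{\rm prior}\exp\{s\langle X,T\rangle-\tfrac12|T|^2\}.$$
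Then
$$\Lambda(1)=\log\mathcal Z+\tfrac12|X-Z|^2+O(K),\qquad\Lambda'(s)=\langle X,\mathbb E(T\mid sX)\rangle .$$

Restricting each factor to the unit ball shows that $-CK\le\Lambda(0)\le0$. By symmetry, $\Lambda'(0)=0$. Convexity then gives
$$\Lambda'(1)\le\Lambda(2)-\Lambda(1)\le2|X|^2-\Lambda(0)\le CKx^2 .$$

Since $\Lambda'$ is monotone, its Riemann sum at the points $s=j/x^2$ approximates $\Lambda(1)-\Lambda(0)$ to within $CK$. Each $sX$ is a standard instance with rational entries in $[0,x_0]$. Errors of at most $\varepsilon_0\sqrt K$ in the posterior means change the sum by at most $|X|\varepsilon_0\sqrt K\le CK$. Thus $x^2$ approximate posterior means decide the problem in (F1).

**Random widths.** Define mass by also summing over the at most $(R+1)^K$ choices of widths, weighted by their prior probabilities and Gaussian normalizing constants. These weights are $e^{O(K)}$. The upper bounds used in (9) remain valid for smaller widths. The lower bound in Lemma 6(1) follows by giving every module width $R$. So Lemma 6 and the proofs of parts 2 and 3 apply unchanged. ∎
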